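\documentclass[aps,pre,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\newcommand{\sref}[1]{Sect.~\ref{#1}}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\newcommand{\aref}[1]{Appendix~\ref{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Lowest energy of an unknown Ising spin glass reachable in $r$ rounds of undersampled observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressed sensing can estimate an unknown Ising Hamiltonian from the energies of spin configurations, provided that the observations outnumber the nonzero couplings.
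We ask how low an energy can be reached with far fewer observations, when they are made in $r$ parallel rounds.
For $N$ spins with independent Bernoulli--Gaussian couplings of density $\rho$, we determine the answer for every fixed $r$ and every number $M$ of observations with $N\ll M\ll\rho N^2$.
The optimal expected energy, suitably normalized, converges to a constant given by an $r$-step Parisi-type formula, and it depends on neither $M$ nor $\rho$.
A single round reaches $44.1\%$ of the ground-state energy, and $N+1$ observations suffice for this.
Using the recent proof of full replica symmetry breaking at zero temperature, we also show that the limiting distance from the ground-state energy is asymptotic to $(\int_0^1\sqrt{\gamma})^2/2r$ for large $r$, where $\gamma$ is the Parisi order parameter of the Sherrington--Kirkpatrick model.
The impossibility results allow unlimited computation and arbitrary linear measurements of the couplings.
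\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An Ising machine can minimize a cost function only after its couplings have been specified.
In many applications they are unknown, and the cost of a spin configuration has to be measured in a slow experiment.
Takahashi et al.~\cite{Takahashi} proposed to recover sparse couplings from such measurements by $L_1$-norm minimization, and they located the reconstruction limit for random configurations with the replica method.
Related schemes alternate between fitting a Hamiltonian and minimizing it~\cite{Baptista,Kitai}, and they have been tested numerically on spin glasses~\cite{Koshikawa}.

The example given in Ref.~\cite{Takahashi} is a combination of drugs whose effect appears only after a long time.
In such a situation many experiments can run side by side, and the waiting time is set by the number of \emph{rounds}.
Moreover, as those authors note at the end of their paper, the configurations may be designed, and the real goal may be a configuration of low energy.
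This suggests a question about the region far below their reconstruction limit.
If the observations are too few to estimate the Hamiltonian, what is the lowest energy that can be reached in $r$ rounds, and can larger batches make up for fewer rounds?

The closest earlier results concern the Sherrington--Kirkpatrick (SK) model with known couplings.
Montanari~\cite{Montanari} and El Alaoui, Montanari and Sellke~\cite{AMS} showed that message passing approaches the ground-state energy as the number of iterations grows.
Their hypothesis of full replica symmetry breaking was recently proved by Lopatto~\cite{Lopatto} at positive temperature and by Chen~\cite{Chen} at zero temperature (see also Ref.~\cite{OpenAI}).
Herman et al.~\cite{Herman} have given a fully polynomial approximation algorithm.
The hardness threshold of Huang and Sellke~\cite{HuangSellke} coincides with the ground-state energy in this model, so it does not bound the number of iterations.
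Exact limits for a given number of iterations are known for first-order methods in estimation problems with a planted signal~\cite{CMW}.
For planted low-rank matrices, lower bounds on the number of rounds are known for matrix--vector products~\cite{Simchowitz} and for general linear measurements~\cite{Kacham}; these give orders of magnitude.
We know of no earlier determination of the best SK energy after $r$ rounds, or of its rate of convergence, even when each round is a single matrix--vector product.

In the present paper, we answer the question for the Bernoulli--Gaussian couplings of Ref.~\cite{Takahashi}.
We take $r$ fixed, and the number of observations much larger than the number of spins but much smaller than the number of nonzero couplings.
Throughout this range the optimal energy is the same constant: an entire round is worth exactly one matrix--vector product.
With the help of Chen's theorem we then show that this constant approaches the ground-state energy at the rate $1/r$, and we find the coefficient.
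The procedure that attains the limit is of the message-passing type introduced in Refs.~\cite{Bolthausen,Montanari,AMS}.
What is new is the matching bound on all procedures, the formula for finite $r$, and the sharp rate.

The paper has the following structure.
\sref{sec:formulation} sets up the problem and states the two theorems.
\sref{sec:single} treats the single-site problem that defines the limit.
In \sref{sec:upper} we prove that no procedure exceeds this limit, and in \sref{sec:lower} we construct one that attains it.
\sref{sec:many} analyzes a large number of rounds, and \sref{sec:conclusion} discusses what remains open.

\section{Energy observations in rounds}
\label{sec:formulation}

As in Ref.~\cite{Takahashi}, the Hamiltonian of $\bm\sigma\in\{-1,+1\}^N$ and the distribution of its independent couplings are
\begin{align}
H(\bm\sigma):=-\frac1N\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad
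P(J_{ij}):=(1-\rho)\delta(J_{ij})+\rho\,\mathcal N(0,1).
\label{eq:model}
\end{align}
The density $\rho\in(0,1]$ may depend on $N$, and $\rho=1$ is the SK model.
We put $d:=\rho N$ and maximize the normalized quantity $h(\bm\sigma):=-H(\bm\sigma)/\sqrt d$.

In each round, a \emph{procedure} submits a list of configurations and receives their exact energies.
The list may be any measurable function of the answers from earlier rounds and of an independent random seed.
After $r$ rounds and at most $M$ observations in total, the procedure outputs a configuration $\bm\sigma$, which need not have been observed.
Computation is free.
We denote by $\cE(N,\rho,M,r)$ the supremum of $\E h(\bm\sigma)$ over all procedures.

The limit is described by a single-site problem.
Let $z_0,\dots,z_r$ be independent standard Gaussian variables, and let $\cG_k$ be the $\sigma$-field generated by $z_0,\dots,z_k$.
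A \emph{rule} consists of a $\cG_r$-measurable variable $s$ with $|s|\le1$ and of variables $v_1,\dots,v_r$ such that $v_k$ is $\cG_{k-1}$-measurable and $\E[v_kv_l]=\delta_{kl}$.
We define
\begin{align}
\cE_r:=\sup_{\text{rules}}\ \sum_{k=1}^r\E[sv_k]\,\E[sz_k].
\label{eq:Er}
\end{align}
A finite-dimensional formula for $\cE_r$ is given in \eref{eq:dual}.
The letter $C$ denotes absolute constants.

\begin{theorem}
\label{thm:limit}
For the model in \eref{eq:model}, the following statements hold.

(a) For all $N\ge2$, $\rho$, $M$ and $r\ge1$,
\begin{align}
\cE(N,\rho,M,r)\le\cE_r+Cr\,\omega^{1/16},\qquad \omega:=\frac{2M}{\rho N^2}+\frac1{\rho N}.
\label{eq:upper}
\end{align}
This remains true if the procedure is told which couplings are nonzero and may observe arbitrary linear functions of the couplings.

(b) For every $r$ and $\varepsilon>0$, there are constants $b$ and $d_0$ such that $b(N+1)$ energies per round achieve $\E h(\bm\sigma)\ge\cE_r-\varepsilon$ whenever $\rho N\ge d_0$.

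In particular, $\cE(N,\rho,M,r)\to\cE_r$ if $r$ is fixed, $M/N\to\infty$ and $M/(\rho N^2)\to0$.
\end{theorem}

In terms of the sampling ratio $\alpha=2M/N(N-1)$ of Ref.~\cite{Takahashi}, the last condition reads $\alpha/\rho\to0$.
For fixed $\rho$, both ends of the range have the right order.
Indeed, $1+N+N(N-1)/2$ energies reveal all couplings in one round, while \eref{eq:posterior} below gives $\cE(N,\rho,M,r)\le\sqrt{M/2N}$.

We next compare $\cE_r$ with the ground state.
For a nonnegative, nondecreasing, right-continuous and integrable function $\gamma$ on $[0,1)$, let $\Phi$ solve
\begin{align}
\Phi_t+\tfrac12\left(\Phi_{xx}+\gamma(t)\Phi_x^2\right)=0,\qquad\Phi(1,x)=|x|.
\label{eq:pde}
\end{align}
The zero-temperature Parisi formula~\cite{AuffingerChen} states that, for $\rho=1$, $\E\max h$ converges to
\begin{align}
\cE_*:=\min_\gamma\left\{\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt\right\}\approx0.7632 .
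\label{eq:parisi}
\end{align}
By the standard Lindeberg replacement argument~\cite{Chatterjee}, the limit is the same whenever $\rho N\to\infty$.
The minimizer is unique~\cite{CHL}, and from now on $\gamma$ denotes this minimizer.

\begin{theorem}
\label{thm:rate}
The constants $\cE_r$ satisfy
\begin{align}
\cE_1&=\max_{t\ge0}\sqrt{\frac2\pi}\,e^{-t^2/2}\erf\!\left(\frac t{\sqrt2}\right)\approx0.3365,
\label{eq:E1}\\
\lim_{r\to\infty}r\,(\cE_*-\cE_r)&=c_*:=\frac12\left(\int_0^1\sqrt{\gamma(t)}\,dt\right)^2\in(0,\infty).
\label{eq:rate}
\end{align}
When $\rho N\to\infty$, the value $\cE_1$ is attained in the limit with $N+1$ observations.
\end{theorem}

Thus, in the range of Theorem~\ref{thm:limit} and with $N\to\infty$ taken first, coming within $\varepsilon$ of the ground state takes $(1+o(1))c_*/\varepsilon$ rounds as $\varepsilon\to0$.
Equation~\eqref{eq:rate} relies on the theorem of Ref.~\cite{Chen} quoted in \sref{sec:many}; the other assertions of the two theorems do not.

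We now fix the notation for the proofs.
Write $J_{ij}=A_{ij}g_{ij}$, where $A$ is the adjacency matrix of the nonzero couplings and $\bm g$ is an independent standard Gaussian vector in $\mathbb R^p$, $p:=N(N-1)/2$.
The number $K$ of nonzero couplings satisfies $\E K/d\le N/2$.
For $\bm x,\bm y\in\mathbb R^N$, define $\bm\phi(\bm x)\in\mathbb R^p$ and the $p\times N$ matrix $L_{\bm x}$ by
\begin{align*}
\bm\phi(\bm x)_{ij}:=d^{-1/2}A_{ij}x_ix_j,\qquad
(L_{\bm x}\bm y)_{ij}:=d^{-1/2}A_{ij}(x_iy_j+x_jy_i).
\end{align*}
Regarding $J$ as a symmetric matrix with zero diagonal, we have
\begin{align}
Nh(\bm x)=\bm g\cdot\bm\phi(\bm x),\qquad
\bm\phi(\bm x+\bm y)=\bm\phi(\bm x)+L_{\bm x}\bm y+\bm\phi(\bm y),\qquad
L_{\bm x}^\T\bm g=J\bm x/\sqrt d .
\label{eq:algebra}
\end{align}
With $\|\cdot\|$ denoting the Euclidean norm,
\begin{align}
\|\bm\phi(\bm x)\|\le\sqrt{K/d},\qquad\|L_{\bm x}\bm y\|\le2\sqrt{K/d}\qquad(\bm x,\bm y\in[-1,1]^N).
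\label{eq:norms}
\end{align}
The usual bound on the maximum of $2^N$ Gaussian variables then gives $\E\max h^2\le C$.
Finally, let $B:=A/d-\bm 1\bm 1^\T/N$.
We show in \aref{sec:graph} that
\begin{align}
\kappa:=N^{-1/2}\max_{\bm x\in[-1,1]^N}\|B\bm x\|\qquad\text{satisfies}\qquad\E\kappa^2\le Cd^{-1/2}\quad(d\ge1).
\label{eq:kappa}
\end{align}

\section{Single-site analysis}
\label{sec:single}

For a sequence $\bm q$ with $0=q_0\le q_1\le\dots\le q_r\le1$, put $a_k:=\sqrt{q_k-q_{k-1}}$.
We call $(\bm q,s)$ \emph{admissible} if $s$ is $\cG_r$-measurable, $|s|\le1$, and
\begin{align}
\E\left[\E[s\mid\cG_{k-1}]^2\right]\ge q_k\qquad(1\le k\le r).
\label{eq:admissible}
\end{align}
Then
\begin{align}
\cE_r=\sup_{\text{admissible}}\ \sum_{k=1}^ra_k\E[sz_k].
\label{eq:primal}
\end{align}
To see this, start from a rule.
Changing the signs of $v_k$ and $z_k$ together preserves its value, so we may assume $a_k:=\E[sv_k]\ge0$.
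Bessel's inequality then gives \eref{eq:admissible}.
Conversely, let $(\bm q,s)$ be admissible, and suppose that $v_1,\dots,v_{k-1}$ have been chosen with $\E[sv_l]=a_l$.
Their orthogonal complement in $L^2(\cG_{k-1})$ is infinite-dimensional, and the projection of $s$ onto it has squared norm at least $q_k-q_{k-1}$.
It therefore contains a unit vector $v_k$ with $\E[sv_k]=a_k$.
This proves \eref{eq:primal}, which also shows that $0\le\cE_r\le\cE_{r+1}$.

Next we introduce multipliers $\bm\lambda\in[0,\infty)^r$ and define
\begin{align}
\Psi_r(x):=|x|,\qquad
\Psi_{k-1}(x):=\max_{|u|\le1}\left\{\E_z\Psi_k(x+\lambda_ku+a_kz)-\frac{\lambda_k}2u^2\right\},
\label{eq:recursion}
\end{align}
where $\E_z$ averages over a standard Gaussian variable $z$.
Each $\Psi_k$ is convex and $1$-Lipschitz.
We claim the Parisi-type formula
\begin{align}
\cE_r=\sup_{\bm q}\ \inf_{\bm\lambda}\left\{\Psi_0(0)-\frac12\sum_{k=1}^r\lambda_kq_k\right\}.
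\label{eq:dual}
\end{align}

Fix $\bm q$, and let $\mathcal K\subset\mathbb R^{r+1}$ consist of all points
\begin{align*}
x_0=\sum_ka_k\E[sz_k],\qquad x_k=\E[2su_k-u_k^2]\quad(1\le k\le r),
\end{align*}
where $|s|\le1$, $|u_k|\le1$, and $u_k$ is $\cG_{k-1}$-measurable.
This set is bounded.
It is convex because $z_0$ can be converted into a coin toss and a new independent Gaussian variable.
We have
\begin{align*}
x_0+\frac12\sum_k\lambda_kx_k=\E\left[s\sum_k(a_kz_k+\lambda_ku_k)-\frac12\sum_k\lambda_ku_k^2\right].
\end{align*}
Maximizing over $s$, and then over $u_r,\dots,u_1$, gives $\Psi_0(0)$.
By the minimax theorem, the infimum in \eref{eq:dual} is therefore the largest $x_0$ among points of the closure of $\mathcal K$ with $x_k\ge q_k$ for all $k\ge1$.
An admissible pair gives such a point through $u_k=\E[s\mid\cG_{k-1}]$.
Conversely, we always have $x_k\le\E[\E[s\mid\cG_{k-1}]^2]$.
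Hence a point of $\mathcal K$ within distance $\varepsilon$ of the maximizer gives an $s$ that is admissible for the sequence $(q_k-\varepsilon)_+$.
Letting $\varepsilon\to0$ proves \eref{eq:dual}.

For $r=1$, \eref{eq:primal} asks us to maximize $\sqrt{\E m^2}\,\E[sz_1]$, where $m:=\E[s\mid z_0]$.
Given $m=\erf(t/\sqrt2)$, the best choice is $s=\sgn(z_1+t)$, for which $\E[sz_1\mid z_0]=I:=\sqrt{2/\pi}\,e^{-t^2/2}$.
For $m\ge0$, $t$ is a convex function of $m$ that vanishes at zero.
Thus $dI/d(m^2)=-t/2m$ is decreasing, and $I$ is concave in $m^2$.
By Jensen's inequality a constant $m$ is optimal, which proves \eref{eq:E1}.
The maximum is at $t_*\approx0.877$.

\section{Limit of arbitrary procedures}
\label{sec:upper}

In this section we prove Theorem~\ref{thm:limit}(a).
The idea is to condition on a very noisy copy of the final output.
This copy carries too little information to change the statistics of the answers appreciably.
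It nevertheless predicts the output accurately in the few directions that a batch can probe.
Each round then acts like a single product of $J$ with the current prediction.
A Gaussian side channel is also the tool of stochastic localization~\cite{Eldan,EM}, and the control of selection bias by mutual information is due to Russo and Zou~\cite{RussoZou}.

Put $\delta:=\omega^{1/4}$.
We may assume $r\delta^{1/4}\le1$, since \eref{eq:upper} is trivial otherwise.
Then $\delta\le1$, and
\begin{align}
2M/d\le\delta^4N,\qquad N\ge d\ge\delta^{-4},\qquad\E\kappa\le C\delta .
\label{eq:sizes}
\end{align}

Let $\cF_0$ be generated by $A$ and the seed, and let $\cF_k$ also include the answers of the first $k$ rounds.
Given $A$, each observation is the inner product of $\bm g$ with a query vector.
Let $P_k$ be the orthogonal projection onto the part of the span of the queries up to round $k$ that is orthogonal to all queries of earlier rounds.
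The $P_k$ are mutually orthogonal, $P_k$ is $\cF_{k-1}$-measurable, and $\sum_k\rank P_k\le M$.
Round $k$ reveals exactly $\bm g_k:=P_k\bm g$.
By successive Gaussian conditioning, $\bm g_k$ has law $\mathcal N(0,P_k)$ given $\cF_{k-1}$, and $\E[\bm g\mid\cF_r]=\sum_k\bm g_k$.
The output $\bm\sigma$ is $\cF_r$-measurable, so
\begin{align}
N\,\E h(\bm\sigma)=\sum_{k=1}^r\E[\bm g_k\cdot\bm\phi(\bm\sigma)].
\label{eq:posterior}
\end{align}

\subsection{Side information}

Let $\bm Z,\bm Z'$ be standard Gaussian vectors in $\mathbb R^N$, independent of each other and of everything else, and put
\begin{align*}
\bm Y:=\bm\sigma+\bm Z/\sqrt\delta,\qquad\bm Y':=\bm\sigma+\bm Z'/\sqrt\delta .
\end{align*}
For a label $\Lambda$ that is determined by $(\cF_r,\bm Y)$ and takes finitely many values, let $\cH_k$ be generated by $(\cF_k,\bm Y,\Lambda)$, and define
\begin{align*}
\bm m_k:=\E[\bm\sigma\mid\cH_{k-1}]\in[-1,1]^N,\qquad q_k:=\E\left[\|\bm m_k\|^2/N\mid\Lambda\right].
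\end{align*}
Then $0\le q_1\le\dots\le q_r\le1$.
In \aref{sec:label} we choose $\Lambda$ so that its entropy is at most $2\delta N$ and
\begin{align}
\E\left|\|\bm m_k\|^2/N-q_k\right|\le6\delta\qquad(1\le k\le r).
\label{eq:label}
\end{align}

We need two properties of the side information $\Omega:=(\bm Y,\bm Y',\Lambda)$.
The first is that it hardly biases the answers.
Each of the two Gaussian channels carries at most $\delta N/2$ nats, so the chain rule for mutual information gives
$\sum_kI(\bm g_k;\Omega\mid\cF_{k-1})\le3\delta N$.
The $k$-th term is the expected relative entropy, with respect to $\mathcal N(0,P_k)$, of the law of $\bm g_k$ given $(\cF_{k-1},\Omega)$.
Talagrand's inequality~\cite{Talagrand} says that the squared $2$-Wasserstein distance from a standard Gaussian law is at most twice the relative entropy.
Let $F_k$ be a random function determined by $(\cF_{k-1},\Omega)$, with Lipschitz constant $\ell_k$, and let $\tilde{\bm g}$ be a new independent standard Gaussian vector.
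Talagrand's inequality on the range of $P_k$ and the Cauchy--Schwarz inequality give
\begin{align}
\sum_k\left|\E F_k(\bm g_k)-\E F_k(P_k\tilde{\bm g})\right|\le\Bigl(6\delta N\sum_k\E\ell_k^2\Bigr)^{1/2}.
\label{eq:transport}
\end{align}

The second property is that $\bm m_k$ is accurate in the directions probed in round $k$.
The map $\bm x\mapsto\|P_kL_{\bm x}\|_\Fr^2$, with the Frobenius norm, is a nonnegative $\cH_{k-1}$-measurable quadratic form.
With this loss, the conditional mean $\bm m_k$ predicts $\bm\sigma$ at least as well as $\bm Y$ does.
If $\bm e_i$ are the coordinate vectors, the trace of the form is $\sum_{i,j}\|P_kL_{\bm e_i}\bm e_j\|^2\le2\rank P_k/d$.
Therefore
\begin{align}
\sum_k\E\|P_kL_{\bm\sigma-\bm m_k}\|_\Fr^2\le\frac1\delta\sum_k\E\|P_kL_{\bm Z}\|_\Fr^2\le\frac{2M}{d\delta}\le\delta^3N .
\label{eq:accurate}
\end{align}

\subsection{Linearization of the energy}

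Consider $\bm\xi_k:=P_k[\bm\phi(\bm Y'-\bm m_k)-\bm\phi(\bm m_k)]$, which is determined by $(\cF_{k-1},\Omega)$.
By \eref{eq:algebra},
\begin{align*}
\bm\xi_k=P_k\left[\bm\phi(\bm\sigma)-L_{\bm m_k}\bm\sigma\right]+\delta^{-1/2}P_kL_{\bm\sigma-\bm m_k}\bm Z'+\delta^{-1}P_k\bm\phi(\bm Z').
\end{align*}
Under the average over $\bm Z'$, the last two terms have mean zero and are uncorrelated, and the covariance of $\bm\phi(\bm Z')$ is at most $1/d$ times the identity.
Equations~\eqref{eq:norms}, \eqref{eq:sizes} and \eqref{eq:accurate} thus give
\begin{align*}
\sum_k\E\|\bm\xi_k\|^2\le\frac92rN+\delta^2N+\frac12\delta^2N\le6rN .
\end{align*}
We apply \eref{eq:transport} to $F_k(\bm w)=\bm w\cdot\bm\xi_k$, for which $\E F_k(P_k\tilde{\bm g})=0$.
Together with \eref{eq:posterior}, this yields
\begin{align}
N\,\E h(\bm\sigma)\le\sum_k\E[\bm\sigma\cdot\bm y_k]+6N\sqrt{r\delta},\qquad\bm y_k:=L_{\bm m_k}^\T\bm g_k .
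\label{eq:linear}
\end{align}

\subsection{Variance of the local fields}

If $\bm g_k$ is replaced by $P_k\tilde{\bm g}$, the field $y_{ki}$ becomes conditionally Gaussian with variance $c_{ki}:=\|P_kL_{\bm m_k}\bm e_i\|^2$.
We show that the accumulated variance $S_{ki}:=\sum_{l\le k}c_{li}$ hardly exceeds $q_k$.
Since the projections are mutually orthogonal, the triangle inequality gives
\begin{align*}
\sqrt{S_{ki}}\le\|L_{\bm m_k}\bm e_i\|+\beta_{ki},\qquad\beta_{ki}^2:=\sum_{l\le k}\|P_lL_{\bm m_k-\bm m_l}\bm e_i\|^2 .
\end{align*}
For $l\le k$ we have $\bm m_k-\bm m_l=\E[\bm\sigma-\bm m_l\mid\cH_{k-1}]$.
Jensen's inequality and \eref{eq:accurate} therefore give $\sum_i\E\beta_{ki}^2\le\delta^3N$.
Also,
\begin{align*}
\|L_{\bm m_k}\bm e_i\|^2=\frac1d\sum_jA_{ij}m_{kj}^2=\frac{\|\bm m_k\|^2}N+\sum_jB_{ij}m_{kj}^2 .
\end{align*}
Put $t_{ki}:=\beta_{ki}+\bigl|\|L_{\bm m_k}\bm e_i\|^2-q_k\bigr|^{1/2}$.
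Then $\sqrt{S_{ki}}\le\sqrt{q_k}+t_{ki}$, and Eqs.~\eqref{eq:sizes} and \eqref{eq:label} give $\sum_i\E t_{ki}^2\le C\delta N$.
The excess $\eta_{ki}:=(S_{ki}-q_k)_+$ is at most $2t_{ki}+t_{ki}^2$, so
\begin{align}
\sum_i\E\sqrt{\eta_{ki}}\le C\delta^{1/4}N .
\label{eq:excess}
\end{align}
A procedure may also leave some variance unused until a later round.
We record this as $R_{ki}:=(q_k-S_{ki})_+$, with $R_{0i}=S_{0i}=q_0=0$.
With $a_k^2=q_k-q_{k-1}$ as before,
\begin{align}
c_{ki}+R_{ki}=q_k-S_{k-1,i}+\eta_{ki}\le a_k^2+R_{k-1,i}+\eta_{ki}.
\label{eq:budget}
\end{align}

\subsection{Comparison with the single-site recursion}

For each value of $\Lambda$, use \eref{eq:dual} to choose $\bm\lambda$ with $\Psi_0(0)-\frac12\sum_k\lambda_kq_k\le\cE_r+\delta$.
The numbers $q_k,a_k,\lambda_k$ and the functions $\Psi_k$ are now determined by $\Lambda$.
Define
\begin{align*}
X_{ki}:=\sum_{l\le k}(y_{li}+\lambda_lm_{li}),\qquad
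U_k:=\E\sum_i\E_z\Psi_k\bigl(X_{ki}+\sqrt{R_{ki}}\,z\bigr).
\end{align*}
Then $U_k=\E F_k(\bm g_k)$ for the $\cH_{k-1}$-measurable function
\begin{align*}
F_k(\bm w):=\sum_i\E_z\Psi_k\bigl(X_{k-1,i}+\lambda_km_{ki}+(L_{\bm m_k}^\T\bm w)_i+\sqrt{R_{ki}}\,z\bigr).
\end{align*}
By \eref{eq:norms}, its Lipschitz constant is at most $2\sqrt{K/d}$.

Because $\Psi_k$ is convex and $1$-Lipschitz, $\E_z\Psi_k(x+\sqrt v z)$ is nondecreasing in $v$, and it grows by at most $\sqrt\eta$ when $v$ grows by $\eta$.
Using \eref{eq:budget}, and then Eqs.~\eqref{eq:recursion} and \eqref{eq:excess}, we obtain
\begin{align*}
\E F_k(P_k\tilde{\bm g})
&=\E\sum_i\E_z\Psi_k\bigl(X_{k-1,i}+\lambda_km_{ki}+\sqrt{c_{ki}+R_{ki}}\,z\bigr)\\
&\le\E\sum_i\left[\E_{z,z'}\Psi_k\bigl(X_{k-1,i}+\sqrt{R_{k-1,i}}\,z'+\lambda_km_{ki}+a_kz\bigr)+\sqrt{\eta_{ki}}\right]\\
&\le U_{k-1}+\frac N2\E[\lambda_kq_k]+C\delta^{1/4}N .
\end{align*}
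Summing over $k$ and applying \eref{eq:transport} gives
\begin{align*}
U_r\le N\,\E\Bigl[\Psi_0(0)+\frac12\sum_k\lambda_kq_k\Bigr]+Cr\delta^{1/4}N .
\end{align*}
On the other hand, $\Psi_r(x)=|x|$ and $\E[\lambda_k\bm\sigma\cdot\bm m_k]=\E[\lambda_k\|\bm m_k\|^2]=N\E[\lambda_kq_k]$.
Hence
\begin{align*}
U_r\ge\E\sum_i\sigma_iX_{ri}=\sum_k\E[\bm\sigma\cdot\bm y_k]+N\sum_k\E[\lambda_kq_k].
\end{align*}
The last two inequalities and \eref{eq:linear} give $\E h(\bm\sigma)\le\cE_r+Cr\delta^{1/4}$, which is \eref{eq:upper}.

\section{A procedure that attains the limit}
\label{sec:lower}

We now prove Theorem~\ref{thm:limit}(b).
Choose a rule whose value exceeds $\cE_r-\varepsilon/2$.
We may take $s$ and the $v_k$ to be bounded Lipschitz functions of the Gaussian variables: approximate them in $L^2$, and apply the Gram--Schmidt process to $v_1,\dots,v_r$ in this order.
Let $V$ bound all $|v_k|$.
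In this section, products of vectors without a dot are componentwise, and $\langle\bm x,\bm y\rangle:=\bm x\cdot\bm y/N$.

Flipping spin $i$ of a configuration $\bm\tau$ changes $H$ by $2\tau_i(J\bm\tau)_i/N$.
Thus $N+1$ energies determine $J\bm\tau$.
Any vector in $[-V,V]^N$ can be rounded, with error at most $V2^{-b}$ in each component, to the form $V\sum_{j=1}^b2^{-j}\bm\tau^{(j)}$ with spin configurations $\bm\tau^{(j)}$.
Its product with $J$ is then obtained from $b(N+1)$ energies in one round.

The procedure draws a standard Gaussian vector $\hat{\bm z}^0$.
In round $k$, it evaluates $v_k(\hat{\bm z}^0,\dots,\hat{\bm z}^{k-1})$ site by site, rounds the result to a vector $\bm v^k$, observes $J\bm v^k$, and sets
\begin{align}
\hat{\bm z}^k:=\frac{J\bm v^k}{\sqrt d}-\sum_{l=1}^{k-1}\langle\bm v^k,\hat{\bm z}^l\rangle\,\bm v^l .
\label{eq:iteration}
\end{align}
At the end it outputs independent spins whose means are $\bm s:=s(\hat{\bm z}^0,\dots,\hat{\bm z}^r)$.
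The graph $A$ is never used.

The analysis follows Bolthausen's conditioning method~\cite{Bolthausen}.
We give it in full because $d$ may diverge arbitrarily slowly.
It suffices to show that $\E h(\bm\sigma)$ tends to the value of the rule along every sequence with $b,d\to\infty$.
All $o(\cdot)$ terms below are in probability.

Write $L_k:=L_{\bm v^k}$ and $\bm z^0:=\hat{\bm z}^0$.
We construct, by induction, $p\times N$ matrices $O_k$ whose columns together form an orthonormal system, and we put $\bm z^k:=O_k^\T\bm g$.
The matrix $O_k$ will be determined by $(A,\bm z^0,\dots,\bm z^{k-1})$, and the range of $L_k$ will lie in the sum of the ranges of $O_1,\dots,O_k$.
It follows that the $\bm z^k$ are independent standard Gaussian vectors, and that $\hat{\bm z}^k$ is determined by $(A,\bm z^0,\dots,\bm z^k)$.
We will also have
\begin{align}
\|L_k-O_k\|_\Fr^2=o(N),\qquad\|\hat{\bm z}^k-\bm z^k\|_1=o(N).
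\label{eq:induction}
\end{align}

Suppose that this has been done up to $k-1$.
For $l\le k$, the vector $\bm v^l$ differs from $v_l(\bm z^0,\dots,\bm z^{l-1})$ by $o(N)$ in the $L_1$ norm.
Both are bounded, so they differ by $o(\sqrt N)$ in the Euclidean norm.
The law of large numbers gives $\langle\bm v^l,\bm v^{l'}\rangle\to\delta_{ll'}$ for $l,l'\le k$.
Direct calculation shows that
\begin{align}
L_{\bm x}^\T L_{\bm y}\bm w=\bm w\,\frac{A(\bm x\bm y)}d+\bm y\,\frac{A(\bm x\bm w)}d .
\label{eq:gram}
\end{align}
For $\bm x,\bm y\in[-V,V]^N$, this implies
$\|L_{\bm x}^\T L_{\bm y}-\langle\bm x,\bm y\rangle I\|_\Fr^2\le V^4(\kappa^2N+2K/d^2)=o(N)$.
The block matrix $\mathsf L:=(L_1,\dots,L_k)$ therefore satisfies $\|\mathsf L^\T\mathsf L-I\|_\Fr^2=o(N)$.

Let $\Pi:=\sum_{l<k}O_lO_l^\T$, a projection of rank $(k-1)N$.
The quantity $\|\Pi\mathsf L\|_\Fr^2$ is at most the sum of the $(k-1)N$ largest eigenvalues of $\mathsf L^\T\mathsf L$, which is $(k-1)N+o(N)$.
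Each block with $l<k$ already contributes $\|L_l\|_\Fr^2=N+o(N)$.
Hence $\|\Pi L_k\|_\Fr^2=o(N)$.
The singular values $\mu_i$ of $L_k$ obey $\sum_i(\mu_i-1)^2\le\sum_i(\mu_i^2-1)^2=o(N)$.
Since singular values are $1$-Lipschitz in the Frobenius norm, the singular values of $(I-\Pi)L_k$ also have total squared distance $o(N)$ from $1$.
We take $O_k$ to be the isometric factor in the polar decomposition of $(I-\Pi)L_k$, completed within the range of $I-\Pi$ if necessary.
This is possible because $p\ge rN$ for large $N$, and it proves the first part of \eref{eq:induction}.

For $l\le k$, the vector $\bm z^l$ is independent of $L_l-O_l$.
Its conditional second moment thus gives
\begin{align}
\|(L_l-O_l)\bm z^l\|=o(\sqrt N).
\label{eq:replace}
\end{align}
By duality, Eqs.~\eqref{eq:norms} and \eqref{eq:kappa} give $\|L_k^\T\bm w\|_1\le2V\sqrt{K/d}\,\|\bm w\|$ and $\|B\bm w\|_1\le\kappa\sqrt N\|\bm w\|$.
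We combine these with Eqs.~\eqref{eq:gram} and \eqref{eq:replace}, and with $\|\bm z^lB(\bm v^k\bm v^l)\|_1\le V^2\kappa\sqrt N\|\bm z^l\|$.
Up to errors $o(N)$ in the $L_1$ norm, we find
\begin{align*}
\frac{J\bm v^k}{\sqrt d}=\sum_{l=1}^kL_k^\T O_l\bm z^l
\simeq\sum_{l=1}^kL_k^\T L_l\bm z^l
\simeq\bm z^k+\sum_{l=1}^k\langle\bm v^k,\bm z^l\rangle\,\bm v^l .
\end{align*}
Here $\langle\bm v^k,\bm z^k\rangle\to0$ by independence, and $\langle\bm v^k,\hat{\bm z}^l-\bm z^l\rangle\to0$ for $l<k$.
Comparison with \eref{eq:iteration} completes the induction.

Since $h$ is multilinear, $\E h(\bm\sigma)=\E h(\bm s)$.
The conditional mean of $h(\bm s)$ given $(A,\bm z^0,\dots,\bm z^r)$ is
\begin{align*}
\frac1N\sum_kO_k\bm z^k\cdot\bm\phi(\bm s)
=\frac1{Nd}\sum_k(\bm s\bm v^k)\cdot A(\bm s\bm z^k)+o(1)
=\sum_k\langle\bm s,\bm v^k\rangle\langle\bm s,\bm z^k\rangle+o(1),
\end{align*}
by Eqs.~\eqref{eq:replace}, \eqref{eq:norms} and \eqref{eq:kappa}.
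It converges in probability to $\sum_k\E[sv_k]\E[sz_k]$.
It is bounded in $L^2$, so its expectation has the same limit.
This proves Theorem~\ref{thm:limit}(b).

For $r=1$, the optimal rule is $v_1=1$ and $s=\sgn(z_1+t_*)$.
No rounding is needed, and the proof applies because the signs of $\hat z_i^1+t_*$ and $z_i^1+t_*$ agree at all but $o(N)$ sites.
One therefore measures the all-plus configuration and its $N$ neighbors, and flips the spins whose normalized local field is below $-t_*$, about $19\%$ of them.
This proves the last assertion of Theorem~\ref{thm:rate}.
Threshold rules of this kind are familiar as local algorithms for finding large cuts~\cite{Hirvonen}.
Theorem~\ref{thm:limit}(a) shows that no nonadaptive design with $o(\rho N^2)$ observations does asymptotically better.

\section{Large number of rounds}
\label{sec:many}

It remains to prove \eref{eq:rate}.
We use the following known facts about the minimizer $\gamma$ of \eref{eq:parisi}.
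The function $\Phi(t,\cdot)$ is convex and $1$-Lipschitz, and it tends uniformly to $|\cdot|$ as $t\to1$.
Its $x$-derivatives of every positive order are continuous and bounded on $[0,T]\times\mathbb R$ for each $T<1$.
For a Brownian motion $W$, define
\begin{align*}
dX_t^*=\gamma(t)\Phi_x(t,X_t^*)\,dt+dW_t,\quad X_0^*=0,\qquad
m_t^*:=\Phi_x(t,X_t^*),\qquad u_t^*:=\Phi_{xx}(t,X_t^*).
\end{align*}
Then $dm_t^*=u_t^*dW_t$ and $du_t^*=-\gamma(t)(u_t^*)^2dt+\Phi_{xxx}(t,X_t^*)\,dW_t$.
These facts follow from Proposition~2, Theorem~5 and Lemmas~1 and 3 of Ref.~\cite{CHL}.
In addition, $\E(m_t^*)^2=t$ on the support of $d\gamma$ (Proposition~3 of Ref.~\cite{CHL}; see also Proposition~3.2 of Ref.~\cite{Chen}).
Theorem~1.3 of Ref.~\cite{Chen} shows that $\gamma$ is continuous and that this support is all of $[0,1)$.
In particular, $\gamma>0$ on $(0,1)$, and
\begin{align}
\E(m_t^*)^2=t,\qquad\E(u_t^*)^2=1,\qquad\chi'(t)=-\gamma(t),\quad\text{where }\chi(t):=\E u_t^*\in[0,1].
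\label{eq:frsb}
\end{align}

We start from an identity, which is the verification argument of Ref.~\cite{AMS} with its remainder terms retained.
Let $\mathcal B_0$ be a $\sigma$-field independent of $W$, and let $\mathcal B_t$ be generated by $\mathcal B_0$ and the path of $W$ up to time $t$.
For a $\mathcal B_1$-measurable $s$ with $|s|\le1$, put
\begin{align*}
m_t:=\E[s\mid\mathcal B_t],\qquad\psi(t):=\E m_t^2,\qquad
X_t:=W_t+\int_0^t\gamma(t')m_{t'}\,dt',\qquad\zeta_t:=m_t-\Phi_x(t,X_t).
\end{align*}
It\^o's formula and \eref{eq:pde} give $\E|X_1|=\Phi(0,0)+\frac12\int_0^1\gamma\,(\psi-\E\zeta_t^2)\,dt$.
Also, $\E[sX_1]=\E[sW_1]+\int_0^1\gamma\psi\,dt$.
Combining them, we get
\begin{align}
\cE_*-\E[sW_1]=\frac12\int_0^1\gamma(t)\left(\psi(t)-t\right)dt+\frac12\int_0^1\gamma(t)\,\E\zeta_t^2\,dt+\E\bigl[|X_1|-sX_1\bigr].
\label{eq:identity}
\end{align}
Let $s^*:=\lim_{t\to1}m_t^*=\int_0^1u_t^*dW_t$.
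Convexity gives $m_t^*X_t^*\ge\Phi(t,X_t^*)-\Phi(t,0)$, so $s^*X_1^*=|X_1^*|$.
All three terms in \eref{eq:identity} therefore vanish for $s=s^*$, and
\begin{align}
\cE_*=\E[s^*W_1]=\int_0^1\chi(t)\,dt .
\label{eq:chi}
\end{align}

\subsection{An optimal schedule}

Let $w$ be a smooth positive function on $[0,1]$ with $\int_0^1dt/w=1$.
The solution of $f'=w(f)$, $f(0)=0$ satisfies $f(1)=1$.
Put $t_k:=f(k/r)$ and $\Delta_k:=t_k-t_{k-1}$.
We build $W$ from the increments $W_{t_k}-W_{t_{k-1}}=\sqrt{\Delta_k}\,z_k$ and from $r$ independent Brownian bridges generated by $z_0$.
Then $\cG_{k-1}$ determines $W$ up to time $t_{k-1}$.
By \eref{eq:frsb}, $s^*$ is admissible for $q_k=t_{k-1}$ ($k\ge1$), so \eref{eq:primal} gives
\begin{align*}
\cE_r\ge\sum_{k=2}^r\sqrt{\frac{\Delta_{k-1}}{\Delta_k}}\int_{t_{k-1}}^{t_k}\chi(t)\,dt .
\end{align*}
Taylor expansion gives $t_1=w(0)/r+O(r^{-2})$.
It also gives $\sqrt{\Delta_{k-1}/\Delta_k}=1-w'(t)/2r+O(r^{-2})$, uniformly for $t\in[t_{k-1},t_k]$.
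Using \eref{eq:chi} and integrating by parts, we find
\begin{align*}
\limsup_{r\to\infty}r(\cE_*-\cE_r)\le w(0)\chi(0)+\frac12\int_0^1w'\chi\,dt
\le\frac12\left[w(0)+w(1)+\int_0^1w\gamma\,dt\right].
\end{align*}
For a smooth positive $w$ that is not normalized, the same bound holds with the additional factor $\int_0^1dt/w$.

Now consider $w_n:=(\min\{\gamma,n\}+1/n)^{-1/2}$.
Both $\int dt/w_n$ and $\int w_n\gamma\,dt$ tend to $\int\sqrt\gamma\,dt$ by dominated convergence.
For fixed $n$, the function $w_n$ is the almost-everywhere limit of smooth functions that equal $1/n$ at both endpoints and are uniformly bounded above and away from zero.
Passing to these two limits gives
\begin{align}
\limsup_{r\to\infty}r(\cE_*-\cE_r)\le c_* .
\label{eq:limsup}
\end{align}

\subsection{The loss of any rule}

For each $r$, take an admissible pair $(\bm q,s)$ whose value is at least $\cE_r-r^{-2}$.
When $a_k>0$, realize $z_k$ as $(W_{q_k}-W_{q_{k-1}})/a_k$.
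Include $z_0$ and the remaining $z_k$ in $\mathcal B_0$.
Using one more independent variable in $\mathcal B_0$, round $s$ to $\pm1$ without changing its conditional mean given $\cG_r$.
The value of the pair is then $\E[sW_1]$.
Since $\cG_{k-1}\subset\mathcal B_{q_{k-1}}$ and $s$ is $\mathcal B_{q_r}$-measurable, we have
\begin{align}
\psi(q_{k-1})\ge q_k\qquad(1\le k\le r+1),\qquad q_{r+1}:=1 .
\label{eq:ahead}
\end{align}
The squared magnetization must therefore stay one round ahead of the observed fields.
The first term of \eref{eq:identity} charges for this lead at the rate $\gamma/2$.

By martingale representation, $m_t=m_0+\int_0^tu\,dW$ for some adapted process $u$, and $\psi'(t)=\E u_t^2$ almost everywhere.
Put $\theta:=\min\{\psi',1\}$.
For $t\in I_k:=[q_{k-1},q_k]$, \eref{eq:ahead} implies
\begin{align*}
\psi(t)-t\ge q_k-q_{k-1}-\int_{q_{k-1}}^t(1-\theta)\ge\int_{I_k}\theta .
\end{align*}
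Two applications of the Cauchy--Schwarz inequality give
\begin{align}
\int_0^1\gamma\,(\psi-t)\,dt\ge\sum_{k=1}^{r+1}\int_{I_k}\gamma\int_{I_k}\theta
\ge\sum_{k=1}^{r+1}\left(\int_{I_k}\sqrt{\gamma\theta}\right)^2
\ge\frac1{r+1}\left(\int_0^1\sqrt{\gamma\theta}\right)^2 .
\label{eq:loss}
\end{align}

Finally, we show that $\theta\to1$ in measure as $r\to\infty$.
All three terms in \eref{eq:identity} are now nonnegative, and their sum tends to zero by \eref{eq:limsup}.
Hence $\int_0^1\gamma\,\E\zeta_t^2\,dt\to0$.
Fix $T<1$, and let $C_T$ bound $\Phi_{xx}$ on $[0,T]\times\mathbb R$.
Then $|m_t-m_t^*|\le|\zeta_t|+C_T|X_t-X_t^*|$ for $t\le T$.
Since $X_t-X_t^*=\int_0^t\gamma\,(m-m^*)$, Gr\"onwall's inequality gives
\begin{align*}
\sup_{t\le T}|X_t-X_t^*|\le\exp\left(C_T\int_0^1\gamma\right)\int_0^1\gamma(t)|\zeta_t|\,dt ,
\end{align*}
and the right-hand side tends to zero in $L^2$.
It follows that $\int_0^T\gamma\,\E(m_t-m_t^*)^2dt\to0$ for every $T<1$.
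The function $\E(m_t-m_t^*)^2$ is nondecreasing in $t$, and $\gamma>0$ on $(0,1)$.
Thus $\E(m_T-m_T^*)^2\to0$ for every $T<1$.
By \eref{eq:frsb} and the It\^o isometry,
\begin{align*}
\int_0^T\left(\sqrt{\psi'(t)}-1\right)^2dt\le\int_0^T\E(u_t-u_t^*)^2dt\le\E(m_T-m_T^*)^2\to0 .
\end{align*}
So $\theta\to1$ in measure, and $\int\sqrt{\gamma\theta}\to\int\sqrt\gamma$.
Equations~\eqref{eq:identity} and \eqref{eq:loss} now give $\liminf r(\cE_*-\cE_r)\ge c_*$.
The constant $c_*$ is positive and finite because $\gamma$ is positive and integrable.
This completes the proof of Theorem~\ref{thm:rate}.

\section{Conclusions and discussions}
\label{sec:conclusion}

We have determined the lowest expected energy of a Bernoulli--Gaussian spin glass that can be reached in a fixed number of rounds when $N\ll M\ll\rho N^2$.
In this range, neither a larger batch nor knowledge of the interaction graph changes the limit.
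Sparsity matters only through the upper end of the range, where estimating the Hamiltonian becomes possible.

A matrix--vector product consists of $N$ linear observations, and the procedure of \sref{sec:lower} uses one such product per round.
Hence $\cE_r$ is also the exact large-$N$ optimum over all algorithms that access the SK Hamiltonian through $r$ gradient evaluations.
By \sref{sec:many}, incremental message passing with a suitable nonuniform time step is optimal among them up to $o(1/r)$.
For spherical spins the Lanczos method has error $O(r^{-2})$, whereas \eref{eq:rate} excludes such an acceleration for Ising spins.
The obstruction is the positivity of $\gamma$, that is, replica symmetry breaking.

Two crossover regimes remain open.
When $M$ is a fixed multiple of $N$, we do not know the optimal energy for $r\ge2$.
When $\alpha/\rho$ is a positive constant, \eref{eq:upper} bounds the gain over $\cE_r$, but we do not expect its exponent to be sharp.
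Determining the optimal energy in the latter regime would connect the present result with the reconstruction limit of compressed sensing.

\appendix
\section{Detailed derivation of equation (\ref{eq:kappa})}
\label{sec:graph}

For $\bm x,\bm y\in\{-1,+1\}^N$,
\begin{align*}
\bm y\cdot B\bm x=\frac1d\sum_{i<j}(A_{ij}-\rho)(x_iy_j+x_jy_i)-\frac{\bm x\cdot\bm y}N .
\end{align*}
The first part is a sum of independent centered terms, each bounded by $2/d$, with total variance at most $2N/d$.
Bernstein's inequality and a union bound over the $4^N$ pairs give
\begin{align*}
\E\max_{\bm x\in[-1,1]^N}\|B\bm x\|_1\le C\left(\frac N{\sqrt d}+\frac Nd\right)+1\le\frac{CN}{\sqrt d},
\end{align*}
where we used $1\le d\le N$ and the fact that the maximum is attained at a vertex of the cube.
For $\bm x\in[-1,1]^N$ we also have $|(B\bm x)_i|\le(A\bm 1)_i/d+1\le2+|(B\bm 1)_i|$.
Hence $\|B\bm x\|^2\le2\|B\bm x\|_1+\|B\bm x\|\|B\bm 1\|$, and so
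\begin{align*}
\|B\bm x\|^2\le4\|B\bm x\|_1+\|B\bm 1\|^2 .
\end{align*}
The degrees are binomial, which gives $\E\|B\bm 1\|^2\le2N/d$.
Equation~\eqref{eq:kappa} follows.

\section{Detailed derivation of equation (\ref{eq:label})}
\label{sec:label}

Start with a constant label $\Lambda_0$.
Given $\Lambda_j$, put $\bm m_k^j:=\E[\bm\sigma\mid\cF_{k-1},\bm Y,\Lambda_j]$.
Let $\Lambda_{j+1}$ consist of $\Lambda_j$ and the $r$ integers $\lfloor\|\bm m_k^j\|^2/(\delta N)\rfloor$.
For each $k$, the sequence $\bm m_k^j$ is a martingale in $j$ with values in $[-1,1]^N$.
Therefore $\sum_j\sum_k\E\|\bm m_k^{j+1}-\bm m_k^j\|^2\le rN$, and some $j\le r/\delta^2$ satisfies
\begin{align*}
\sum_k\E\|\bm m_k^{j+1}-\bm m_k^j\|^2\le\delta^2N .
\end{align*}
We take $\Lambda:=\Lambda_{j+1}$, so that $\bm m_k=\bm m_k^{j+1}$.
In mean absolute value, $\|\bm m_k\|^2/N$ is within $2\delta$ of $\|\bm m_k^j\|^2/N$, and hence within $3\delta$ of a function of $\Lambda$.
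It is then within $6\delta$ of its conditional mean given $\Lambda$, which is \eref{eq:label}.
The entropy of $\Lambda$ is at most
\begin{align*}
\left(\frac r{\delta^2}+1\right)r\ln\left(1+\frac1\delta\right)\le2r^2\delta^{-5/2}\le2\delta^{-3}\le2\delta N,
\end{align*}
where we used $\ln(1+x)\le\sqrt x$, $r\le\delta^{-1/4}$ and \eref{eq:sizes}.

\end{document}
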